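\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Data-driven Loss Weights Attain the Gaussian Minimax Rate\\ for Every Convex Denoising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
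\maketitle

\begin{abstract}
A variational denoiser can be adapted to the data by predicting the pixelwise weight of its quadratic fidelity term from the noisy image. We determine how much this achieves in the worst case, and how much of the gain survives a change of model. For white Gaussian noise, any proper closed convex regularizer, and any of its sublevel sets with more than one point, we construct a weight function with which the denoiser attains the minimax risk over that set up to an absolute constant. The regularizer is left unchanged. The weight is computed from a pilot estimate by one convex program and a scalar search; the pilot itself may be expensive. For bounded images the result extends to several mixed noise models, with a constant that depends on the noise. We then consider unit Gaussian noise and convex classes of bounded $n$-pixel images whose minimax risk per pixel is at most $\mu$, where $1/n\le\mu\le1$. The best worst-case error per pixel is of order $\mu^{1/2}$ for weights that are independent of the noise, and $\mu+\mu^{1/2}/\Lambda$ for data-driven weights of dynamic range $\Lambda$. For one data-driven weight shared by all convex submodels it is $\mu^{2/3}$, up to a logarithmic factor, and two submodels already force this loss. A shared rule that also depends on the target model's own solution attains $\mu$.
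\end{abstract}

\section{Introduction}

The task of denoising is to estimate an image $x\in\R^n$ from an observation $y=x+\xi$. A weighted variational model returns
\begin{equation}\label{model}
f_R(y,w)=\argmin_{u\in\R^n}\ \frac12\sum_{i=1}^n w_i(y_i-u_i)^2+R(u).
\end{equation}
The regularizer $R$ describes the images that we expect, namely those in a sublevel set $K=\{R\le\ell\}$. The weight $w\in(0,\infty)^n$ says how far each pixel is trusted, and its overall scale is the usual trade-off parameter. If $R$ is the indicator function of $K$, then \eqref{model} is weighted least squares over $K$.

In the data-driven loss weighting (DLW) scheme of Rui, Cao, Zhao, Meng and Ng \cite{DLW}, the weight is the output $h(y)$ of a neural network. The network is trained by bilevel optimization on simple source models and is then inserted into other target models. In their experiments this improves a wide range of denoisers. Their theory compares the trained network with the best network in a given class, so it does not say how good the best one is. For several source or target models it also replaces \eqref{model} by a first-order approximation, and its measure of model discrepancy is symmetric in source and target. This leaves two basic questions:
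\begin{itemize}
\item Can the weight alone bring a given model to the statistical limit of its image class?
\item How much is necessarily lost when one weight has to serve several models?
\end{itemize}

The earlier work closest to these questions falls into four groups.
a) For constant weights, least squares is known to be suboptimal on rich classes \cite{BM93}, for instance in multivariate convex regression \cite{KGGS}. Chatterjee \cite{Cha} gave a convex set on which it misses the minimax risk by a factor of order $\sqrt n$. Prasadan and Neykov \cite{PN} characterized when it is optimal. They also showed that, up to logarithms, its risk is at most the geometric mean of the minimax risk and the total noise energy.
b) Neykov \cite{Ney} determined the Gaussian minimax rate of every convex set and attained it with an estimator built from packings. Pathak and Zhivotovskiy \cite{PZ} relate such rates to Gaussian widths. These results do not concern the family \eqref{model}.
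c) Fidelity parameters have been learned by bilevel optimization \cite{DS}, and the transfer of hyperparameter predictors between denoisers has been studied empirically \cite{LSX}. Optimal noise weights are known for learned Tikhonov regularization \cite{BBLT}. Variance-based reweighting improves risk bounds on low-noise regions \cite{Zha}.
d) Hinterm\"uller, Papafitsoros and Rautenberg \cite{HPR} studied which solutions one-dimensional total variation can produce with a weighted fidelity term, and found strong restrictions.

Restrictions of the last kind are the obstacle to the first question. A weight cannot simply encode a good estimate. If $R(u)=\|u\|^2$, every output lies coordinatewise between $0$ and $y$. If $R$ is the indicator of $K$ and $y\notin K$, every output lies on the part of the boundary of $K$ that faces $y$ in all coordinates. We show that, for convex $R$, the set of possible outputs nevertheless comes within the minimax distance of the clean image, in mean square.

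The reason is geometric. Weights can confine the output to the box with opposite corners $x$ and $y$. This box points into a random orthant. If a convex set reaches far into most such boxes, then it contains many images that are hard to tell apart, and its minimax risk is large.

Our contributions are the following.
\begin{enumerate}
\item Under white Gaussian noise, every proper closed convex model has a weight function that makes it minimax optimal, up to an absolute constant, on a given sublevel set with more than one point (Theorem~\ref{thm:main}). We also determine the dynamic range that the weight needs in the worst case.
\item We compare the weighted model with an arbitrary denoiser, under a condition on the signs of the noise together with a tail or boundedness condition (Theorem~\ref{thm:oracle}). This covers several kinds of mixed noise. In the Gaussian case it gives one weight function for all sublevel sets, at an additive cost of the order of the noise variance.
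\item For bounded images and unit Gaussian noise, one data-driven weight serves all submodels of a source model with error exponent $2/3$ (Theorem~\ref{thm:shared}). This is sharp already for two convex targets, and for a single nonconvex model. Weights that are independent of the noise have exponent $1/2$ (Theorem~\ref{thm:lower}).
\item Under Gaussian noise, a shared rule that also reads the target's own solution attains the minimax rate of a convex source on all its convex submodels (Theorem~\ref{thm:rule}).
\end{enumerate}
All statements concern exact minimizers of \eqref{model}.

Section~\ref{sec:method} gives the constructions and the upper bounds. Section~\ref{sec:lower} gives the matching lower bounds, and Section~\ref{sec:conc} lists the limitations. The proofs are in the appendices.

\section{Proposed Method}\label{sec:method}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, $\langle u,v\rangle_w=\sum_iw_iu_iv_i$, and $\|u\|_w^2=\langle u,u\rangle_w$. Thus $w$ is the entrywise square of the weight in \cite{DLW}. The restriction of $u$ to a set $S$ of pixels is $u_S$. For $p,y\in\R^n$, the box $[p,y]$ consists of all $u$ such that each $u_i$ lies between $p_i$ and $y_i$, in either order. The letters $c,C$ denote positive absolute constants, and $g$ is a standard Gaussian vector.

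For proper closed convex $R$, problem \eqref{model} has a unique solution. We write $f_K$ for $f_R$ when $R$ equals $0$ on $K$ and $+\infty$ elsewhere. A \emph{weight function} is a Borel map $h:\R^n\to(0,\infty)^n$, and $f_R^h(y)=f_R(y,h(y))$. The \emph{dynamic range} of $w$ is $\max_iw_i/\min_iw_i$. That of $h$ is the supremum of the dynamic ranges of its values. The Gaussian minimax risk of $K$ is
\[
\M_\sigma(K)=\inf_m\ \sup_{x\in K}\ \E\|m(x+\sigma g)-x\|^2 ,
\]
where $m$ ranges over all Borel maps. It is at most $n\sigma^2$, and it is positive if $K$ has two points. If $K$ is convex, shrinking $K$ towards one of its points shows that
\begin{equation}\label{scaling}
\M_{a\sigma}(K)\le a^2\,\M_\sigma(K)\qquad(a\ge1).
\end{equation}

\subsection{Constructing the weight from a pilot denoiser}
Let $p\in\R^n$ be a pilot estimate of the clean image, and let $\Lambda\ge1$. For a nonempty closed convex set $K$ define
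\begin{equation}\label{program}
z_K=\argmin_{u\in K}\Phi(u),\qquad
\Phi(u)=\|y-u\|^2+(\Lambda-1)\dist(u,[p,y])^2 .
\end{equation}
Define also the reweighting rule
\begin{equation}\label{rule}
\omega_i(u)=1+(\Lambda-1)\,\frac{\dist(u_i,[p_i,y_i])}{|u_i-y_i|}\ \in[1,\Lambda],
\end{equation}
with $0/0=0$. A pixel keeps weight one while $u_i$ lies between the pilot and the observation. Its weight increases when $u_i$ leaves this interval.

\begin{lemma}\label{lem:realize}
\textup{(i)} The point $z_K$ is the unique solution of $z=f_K(y,\omega(z))$.

\textup{(ii)} If $K=\{R\le\ell\}$ for a proper closed convex $R$, then for every $w\in(0,\infty)^n$ the point $f_K(y,w)$ lies in the closure of $\{f_R(y,\lambda w):\lambda>0\}$.
\end{lemma}

Part (i) is the usual correspondence between a separable loss and a reweighted quadratic loss, as in half-quadratic methods \cite{GR}. What matters here is the choice of loss in \eqref{program}. The weight for the model $R$ is obtained in three steps:
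\begin{enumerate}
\item Compute a pilot $p=m(y)$.
\item Solve the strongly convex problem \eqref{program} over $K=\{R\le\ell\}$.
\item Return $h(y)=\lambda\,\omega(z_K)$, with $\lambda>0$ chosen so that $f_R(y,h(y))$ is close to $z_K$.
\end{enumerate}
If $R$ is the indicator of $K$, one can take $\lambda=1$.

\subsection{Applications to target models}
Suppose that the pilot was designed for a source class $K$, and that a target model describes a smaller class $K'\subset K$. For example, $K$ may be a nuclear norm ball, and $K'$ may add a bound on the total variation. There are two ways to reuse the pilot.

The first is to share the \emph{rule} \eqref{rule}. The map $u\mapsto\omega(u)$ does not depend on the target, and the target returns the fixed point $z_{K'}=f_{K'}(y,\omega(z_{K'}))$.

The second is to share the \emph{weight}, as in \cite{DLW}. It is then computed from $y$ before the target is known. Let $K\subset[-1,1]^n$ and $1\le A\le n$. We say that $K$ has \emph{complexity at most $A$} if there is a set $\cN\subset[-1,1]^n$ with $\log|\cN|\le A$ such that every point of $K$ is within distance $\sqrt A$ of $\cN$. This is the entropy balance of Yang and Barron \cite{YB}. Let $m(y)$ be a point of $\cN$ nearest to $y$, with ties broken in a fixed order, and put
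\begin{equation}\label{band}
h_i(y)=\frac{\one\{|y_i-m_i(y)|\le b\}}{116\,A}+\frac1{(\|y\|+\sqrt n)^2},
\qquad b=\Big(\frac An\Big)^{1/3}.
\end{equation}
This weight favors the pixels at which the observation nearly agrees with the pilot.

\subsection{Theoretical analysis}
We first bound the error of a weight designed for the model in which it is used. We then bound the error after transfer.

\subsubsection{Approximation Error Estimation}

\begin{assumption}\label{ass}
Let $q\in(0,1/2]$ and $\tau>0$. The law of $\xi$, which may depend on $x$, is a mixture of product laws. Under each of them, $\PP(\xi_i\le0)\ge q$ and $\PP(\xi_i\ge0)\ge q$ for all $i$. In addition, one of the following holds:
\begin{itemize}
\item[(a)] under each of these product laws, $\PP(|\xi_i|>t)\le2e^{-t^2/(2\tau^2)}$ for all $i$ and $t>0$;
\item[(b)] the image class $K$ lies in a translate of $[0,\tau]^n$.
\end{itemize}
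\end{assumption}

The noise $\xi=\sigma g$ satisfies (a) with $q=1/2$ and $\tau=\sigma$. In case (b) no moment condition is needed. The following lemma is the geometric core of the paper.

\begin{lemma}[Box lemma]\label{lem:box}
Let $K$ be closed and convex, let $x\in K$, and let Assumption~\ref{ass} hold. Every Borel map $Z:\R^n\to K$ satisfies
\[
\E\|Z(y)-x\|^2\le\frac Cq\,\E\dist\big(Z(y),[x,y]\big)^2+\frac C{q^2}\,\M_\tau(K).
\]
\end{lemma}

The box $[x,y]$ has diameter $\|\xi\|$, which is about $\sigma\sqrt n$ for Gaussian noise. The lemma says that its intersection with $K$ has radius at most of order $\M_\sigma(K)^{1/2}$, in mean square.

\begin{theorem}[Minimax optimality]\label{thm:main}
Let $\xi=\sigma g$. Let $R$ be proper, closed and convex, and let $K=\{R\le\ell\}$ have more than one point. For every $\Lambda\ge1$ there is a weight function $h$ of dynamic range at most $\Lambda$ such that
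\begin{equation}\label{mainbound}
\sup_{x\in K}\E\|f_R^h(y)-x\|^2\le C\left(\M_\sigma(K)+\frac{\sigma\sqrt{n\,\M_\sigma(K)}}{\Lambda}\right).
\end{equation}
In particular, with $\Lambda=\sigma\sqrt{n/\M_\sigma(K)}$,
\[
\M_\sigma(K)\le\inf_h\ \sup_{x\in K}\E\|f_R^h(y)-x\|^2\le C\,\M_\sigma(K).
\]
\end{theorem}

The constant does not depend on $n$, $\sigma$, $R$ or $\ell$. Taking $R$ to be an indicator function, we see that least squares over an arbitrary closed convex set becomes minimax rate optimal after a data-dependent reweighting of the observations. This includes the convex sets in \cite{Cha,PN} on which ordinary least squares is suboptimal. For an indicator and $\Lambda=1$, the bound was known up to logarithmic factors \cite[Corollary~2.12]{PN}. The new content is its decay in $\Lambda$ down to the minimax risk.

The next result allows any pilot and more general noise. Put $K_x=\{u:R(u)\le R(x)\}$.

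\begin{theorem}[Comparison with an arbitrary denoiser]\label{thm:oracle}
Let $R$ be proper, closed and convex, let $m:\R^n\to\R^n$ be Borel, and let $\gamma>0$. There is a weight function $h$, depending only on $R$, $m$ and $\gamma$, such that
\[
\E\|f_R^h(y)-x\|^2\le5\,\E\|m(y)-x\|^2+\frac C{q^2}\,\M_\tau(K_x)+\gamma
\]
for every $x\in\dom R$ and every noise that satisfies Assumption~\ref{ass} with $K=K_x$.
\end{theorem}

\begin{corollary}\label{cor}
Let $R$ be proper, closed and convex. In \textup{(ii)} and \textup{(iii)}, let $K=\{R\le\ell\}$ have more than one point.
\begin{itemize}
\item[\textup{(i)}] \emph{(Unknown level.)} If $\xi=\sigma g$, there is one weight function such that
$\E\|f_R^h(y)-x\|^2\le C(\M_\sigma(K_x)+\sigma^2)$ for all $x\in\dom R$.
\item[\textup{(ii)}] \emph{(Mixed noise.)} Let $K\subset[0,1]^n$ and $0<\sigma\le1$. Suppose that $y$ is produced from $x+\sigma g$ by a Markov kernel that does not depend on $x$, and that $y-x$ satisfies Assumption~\ref{ass} with $\tau=1$ and the same $q$ for all $x\in K$. Then some weight function has worst-case risk over $K$ at most $Cq^{-2}\sigma^{-2}$ times the minimax risk under this noise.
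\item[\textup{(iii)}] \emph{(Networks.)} If $\xi=\sigma g$ and $K$ is compact, the bound $C\M_\sigma(K)$ is attained by a ReLU network $h$ whose outputs lie in a compact subset of $(0,\infty)^n$.
\end{itemize}
\end{corollary}

Part (ii) covers Gaussian noise of level $\sigma$ followed by any of the following, generated independently of it:
\begin{itemize}
\item further symmetric noise that is independent across pixels, possibly heteroscedastic or heavy-tailed ($q=1/2$);
\item impulses that hit pixels independently with probability at most $1/2$ ($q=1/4$);
\item additive stripes of amplitude at most $a$ ($q=\PP(\sigma g_1\ge a)$).
\end{itemize}
By part (iii), for a large enough network, the optimal population value of the bilevel training problem for the single model $R$ is at most $C\M_\sigma(K)$, for every distribution of clean images on $K$. Here the network outputs the scale of the weight as well as its shape.

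\subsubsection{Generalization Error Estimation}

Sharing the rule preserves the bound of the source model.

\begin{theorem}[Shared rule]\label{thm:rule}
Let $\xi=\sigma g$, and let $K$ be closed and convex with more than one point. Let $m$ have risk at most $2\M_\sigma(K)$ at every point of $K$, and use $p=m(y)$ in \eqref{program} and \eqref{rule}. For every $\Lambda\ge1$, every closed convex $K'\subset K$ and every $x\in K'$,
\[
\E\|z_{K'}-x\|^2\le C\left(\M_\sigma(K)+\frac{\sigma\sqrt{n\,\M_\sigma(K)}}{\Lambda}\right).
\]
\end{theorem}

Sharing the weight gives a weaker rate, but it needs no convexity.

\begin{theorem}[Shared weight]\label{thm:shared}
Let $\xi=g$, let $K\subset[-1,1]^n$ have complexity at most $A$, and let $h$ be given by \eqref{band}. For each $x\in K$ the following holds with probability at least $1-3e^{-A}$. For every $R':\R^n\to[0,\infty]$ with
\begin{equation}\label{refine}
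R'(x)\le1,\qquad\{R'\le2\}\subset K,
\end{equation}
every global minimizer $z$ of $\frac12\|y-\cdot\|_{h(y)}^2+R'$ satisfies
\begin{equation}\label{twothirds}
\|z-x\|^2\le C\,n^{1/3}A^{2/3}.
\end{equation}
If $K$ is convex and $\M_1(K)\le\mm$ with $1\le\mm\le n$, one can take $A=\min\{n,\,C\mm\log(2n/\mm)\}$.
\end{theorem}

If $A\ge\log n$ and $\dom R'\subset[-1,1]^n$, the exceptional event contributes at most $12$ to the risk, so \eqref{twothirds} also holds in expectation. The value of $A$ given for convex $K$ is at least $\log n$.

Condition \eqref{refine} holds for the indicator of any subset of $K$ that contains $x$. It also holds for $R'=(R_1+R_2)/\ell$ and $K=\{R_1\le2\ell\}$, provided that $R_1,R_2\ge0$, that $R_1$ includes the constraint $u\in[-1,1]^n$, and that $R_1(x)+R_2(x)\le\ell$. Thus a weight built for $R_1$ serves every such model that adds further penalties to $R_1$. Unlike the discrepancy in \cite{DLW}, this condition has a direction.

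\section{Sharpness results}\label{sec:lower}

\subsection{Setting of the models}
In this section $\xi=g$, the clean image is $x=0$, and $1\le\mm\le2^{-22}n$. Put $\rho=\sqrt\mm$ and
\[
U=\{u:\|u\|\le\rho,\ \|u\|_\infty\le1/2\}.
\]
For $a\ne0$ with $\|a\|_\infty\le1/2$, define a truncated cone and a cylinder by
\[
\cC(a)=\{t(a+u):0\le t\le1,\ u\in U\},\qquad
\cZ(a)=\{ta+u:|t|\le1,\ u\in U\}.
\]
The cone is a variant of Chatterjee's example \cite{Cha}. These sets are compact and convex, and
\[
0\in\cC(\pm a)\subset\cZ(a)\subset[-1,1]^n .
\]
Projecting $y$ onto the line $\R a$ shows that $\M_1(\cZ(a))\le1+\mm\le2\mm$. Moreover, $\cZ(a)$ is covered by at most $\sqrt n+1$ balls of radius $2\rho$ centered on its axis. It therefore has complexity at most $4\mm$ when $\mm\ge\log n$. Both bounds pass to subsets.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
In this setting, each of the following holds for a suitable $a$.
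\begin{itemize}
\item[\textup{(i)}] \emph{(Weights independent of the noise.)} Every deterministic $w\in(0,\infty)^n$, and hence every random $w$ independent of $\xi$, satisfies
$\E\|f_{\cC(a)}(y,w)-x\|^2\ge c\sqrt{n\mm}$.
\item[\textup{(ii)}] \emph{(Limited dynamic range.)} Fix $1\le\Lambda\le2^{-11}\sqrt{n/\mm}$, on which $a$ may depend. With probability at least $1/2$, all $w$ of dynamic range at most $\Lambda$ satisfy
$\|f_{\cC(a)}(y,w)-x\|^2\ge c\sqrt{n\mm}/\Lambda$.
\item[\textup{(iii)}] \emph{(Two targets, or one nonconvex model.)} With probability at least $1/2$, for all $w\in(0,\infty)^n$, every minimizer $z$ of $\|y-\cdot\|_w$ over $\cC(a)\cup\cC(-a)$ satisfies $\|z-x\|^2\ge c\,n^{1/3}\mm^{2/3}$. In particular, on this event,
\[
\inf_w\ \max_\pm\ \|f_{\cC(\pm a)}(y,w)-x\|^2\ge c\,n^{1/3}\mm^{2/3}.
\]
\end{itemize}
\end{theorem}

Parts (ii) and (iii) hold for all admissible weights at once. They apply even to a weight chosen with knowledge of the clean image and of the noise.

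\subsection{Discussions}
Table~\ref{tab} combines the upper and lower bounds. For $\mu$ above an absolute constant, all its entries are of order one. The lower bound $c\mu$, which applies to every row, comes from a coordinate cube of dimension $\lfloor n\mu\rfloor$.

\begin{table}[ht]
\centering
\caption{Order of the best error per pixel, in the worst case over closed convex $K\subset[-1,1]^n$ with $\M_1(K)\le2n\mu$. The noise is unit Gaussian, and $1/n\le\mu\le1$.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Admissible weighting & Error per pixel\\
\midrule
Weight independent of the noise & $\mu^{1/2}$\\
Data-driven weight for $K$, dynamic range at most $\Lambda$ & $\mu+\mu^{1/2}/\Lambda$\\
One data-driven weight for all closed convex $K'\subset K$ & $\mu^{2/3}$, within a factor $\log^{2/3}(2/\mu)$\\
Data-driven weight for $K$ & $\mu$\\
One rule \eqref{rule} for all closed convex $K'\subset K$ & $\mu$\\
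\bottomrule
\end{tabular}
\end{table}

The noise in this table is homoscedastic. A data-driven weight can therefore give a polynomial gain even when there is no variance pattern to learn. Each of the cones $\cC(a)$ and $\cC(-a)$ has a weight function with risk $O(\mm)$, but no weight function does this for both. The loss in transfer thus cannot be removed by more training data or a larger network. The union of the two cones is star-shaped, so convexity in Theorem~\ref{thm:main} cannot be weakened to that property.

Minimax optimality also needs some condition on the noise beyond Assumption~\ref{ass}. Let $n=1$, $K=[-1/2,1/2]$, and $\xi=\pm1$ with equal probabilities. Then $y$ determines $x$, whereas $f_K(y,w)=\pm1/2$ for all $w$. So the Gaussian minimax term in Theorem~\ref{thm:oracle} cannot be dropped.

\section{Conclusions}\label{sec:conc}
Under white Gaussian noise, a data-driven fidelity weight is enough to bring any proper closed convex model to the minimax rate of a nontrivial sublevel set. For bounded images, a weight that is shared between models has worst-case exponent $2/3$. Letting the weight depend on the target's own solution restores the rate of the source for convex submodels. This suggests giving a weight network the current estimate as a second input.

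The results have limitations. First, they describe what weights can express. They do not give a fast minimax estimator, because the pilot may be hard to compute, and they do not bound the size of the network or of the training set. Second, the constants are not optimized. Third, Assumption~\ref{ass} does not cover dead lines with a constant $q$, because such lines push a whole column to one side of the clean image. Finally, Theorem~\ref{thm:shared} is sharp up to constants in terms of the complexity $A\ge4\log n$, but we do not know whether the logarithm in Table~\ref{tab} is needed.

\appendix

\section{Details about the construction}

We first note that $f_R$ is continuous in $(y,w)$. Let $z=f_R(y,w)$ and $z'=f_R(y',w')$. Then $w\odot(y-z)\in\partial R(z)$, and likewise for $z'$. Monotonicity of $\partial R$ gives
\[
\|z-z'\|_{w'}^2\le\langle w\odot(y-z)-w'\odot(y'-z),\,z-z'\rangle .
\]
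Hence
\begin{equation}\label{cont}
\|z-z'\|\le\frac{\|w\odot(y-z)-w'\odot(y'-z)\|}{\min_iw_i'} .
\end{equation}
In the same way, $z_K$ is continuous in $(p,y,\Lambda)$, because $\Phi$ is $2$-strongly convex and its gradient is jointly continuous. All selections below take the first suitable element of a fixed countable list, so they are Borel.

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
(i) Let $P$ be the projection onto $[p,y]$. Since $y_i\in[p_i,y_i]$, the number $u_i-(Pu)_i$ is either zero or has the sign of $u_i-y_i$. Its modulus is $\dist(u_i,[p_i,y_i])\le|u_i-y_i|$. Therefore $\omega_i(u)\in[1,\Lambda]$, and
\[
\tfrac12\nabla\Phi(u)=u-y+(\Lambda-1)(u-Pu)=\omega(u)\odot(u-y).
\]
Both $z=z_K$ and $z=f_K(y,\omega(z))$ are thus equivalent to the statement that $z\in K$ and that $\omega(z)\odot(y-z)$ lies in the normal cone of $K$ at $z$.

(ii) Put $F=\frac12\|y-\cdot\|_w^2$, $z=f_K(y,w)$ and $u_\lambda=f_R(y,\lambda w)$. Then
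\begin{equation}\label{compare}
\lambda F(u_\lambda)+R(u_\lambda)\le\lambda F(z)+R(z).
\end{equation}
Suppose that $\ell=\inf R$. Then \eqref{compare} gives $F(u_\lambda)\le F(z)$ and $R(u_\lambda)\le\ell+\lambda F(z)$. As $\lambda\to0$, the points $u_\lambda$ stay bounded, and each cluster point lies in $K$ and has $F\le F(z)$. So $u_\lambda\to z$.

Suppose that $\ell>\inf R$. By Slater's condition there is $\nu\ge0$ such that $z$ minimizes $F+\nu R$ over $\dom R$. If $\nu>0$, then $z=u_{1/\nu}$. If $\nu=0$, then $F(u_\lambda)-F(z)\ge\frac12\|u_\lambda-z\|_w^2$. Since $R$ has an affine minorant, \eqref{compare} yields
\[
\tfrac\lambda2\|u_\lambda-z\|_w^2\le\alpha+\beta\|u_\lambda-z\|_w
\]
with $\alpha,\beta$ independent of $\lambda$. So $u_\lambda\to z$ as $\lambda\to\infty$.
\end{proof}

\section{Proofs of the lemmas and theorems}

We start with a decoupling lemma. It replaces an error vector, which may depend on the noise in any way, by a nearby vector that carries little information about the noise. Its last step is the standard use of the Donsker--Varadhan inequality to control selection bias \cite{RZ,XR}.

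\begin{lemma}\label{lem:decouple}
Let $K$ be convex, $x\in K$, $\varepsilon>\M_1(K)^{1/2}$ and $0<t\le1$. Let $\xi$ be any random vector, and let $V=V(\xi)$ satisfy $x+V\in K$ and $r^2:=\E\|V\|^2<\infty$. On an extension of the probability space there is a random vector $\hat V$ with $\E\|\hat V-V\|^2\le\varepsilon^2/t^2$ and the following property. If $F$ is Borel, $\E e^{F(v,\xi)}\le1$ for every fixed $v$ in the range of $\hat V$, and $F(\hat V,\xi)$ is integrable, then
\begin{equation}\label{DV}
\E F(\hat V,\xi)\le t^2r^2/2 .
\end{equation}
If $V$ takes values in $[-1,1]^n$, then $\hat V$ can be chosen to do so too.
\end{lemma}

\begin{proof}
Let $m_0$ have risk at most $\varepsilon^2$ on $K$ under unit Gaussian noise. Let $g'$ be standard Gaussian and independent of $\xi$. Put
\[
y'=x+tV+g',\qquad\hat V=(m_0(y')-x)/t .
\]
By convexity $x+tV\in K$. Conditioning on $\xi$ gives $\E\|\hat V-V\|^2\le\varepsilon^2/t^2$. If $V\in[-1,1]^n$, project $\hat V$ onto this cube, which does not increase the error. In either case $\hat V$ is a function of $y'$, so the mutual information satisfies
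\[
I(\xi;\hat V)\le I(\xi;y')\le\E\,\mathrm{KL}\big(N(x+tV,I)\,\|\,N(x,I)\big)=t^2r^2/2 .
\]
The Donsker--Varadhan inequality states that $\E_PF\le\mathrm{KL}(P\|Q)+\log\E_Qe^F$. Applying it to the joint law $P$ of $(\hat V,\xi)$ and the product $Q$ of its marginals gives \eqref{DV}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
By rescaling we may take $\tau=1$. The claim is preserved under mixtures, so we may assume that the $\xi_i$ are independent. Put $\kappa=q/26$.

1) We show that
\begin{equation}\label{pixel}
\E\exp\big(-\dist(v,[0,\xi_i])^2\big)\le e^{-\kappa v^2}
\end{equation}
for real $v$ with $|v|\le5$, and in case (a) for all real $v$.

With probability at least $q$ we have $v\xi_i\le0$, and then the distance equals $|v|$. So the left side is at most $1-q(1-e^{-v^2})$. For $|v|\le5$, concavity gives $1-e^{-v^2}\ge v^2(1-e^{-25})/25\ge v^2/26$, and \eqref{pixel} follows.

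Now let $|v|>5$ in case (a). The distance is at least $|v|/2$ unless $|\xi_i|>|v|/2$. So the left side is at most
\[
e^{-v^2/4}+2e^{-v^2/8}\le3e^{-v^2/8}\le e^{-v^2/16}\le e^{-\kappa v^2}.
\]

2) Put $V=Z(y)-x$, $r^2=\E\|V\|^2$ and $d^2=\E\dist(V,[0,\xi])^2$. We may assume that $d<\infty$. Then $r<\infty$: in case (a) we have $\|V\|\le\dist(V,[0,\xi])+\|\xi\|$, and in case (b) we have $V\in[-1,1]^n$.

Take $\hat V$ from Lemma~\ref{lem:decouple}. By \eqref{pixel} and independence, the function
\[
F(v,\xi)=\kappa\|v\|^2-\dist(v,[0,\xi])^2
\]
satisfies $\E e^{F(v,\xi)}\le1$ on the range of $\hat V$. Also $|F(v,\xi)|\le\|v\|^2$. Hence \eqref{DV} and the triangle inequality give
\[
\kappa\,\E\|\hat V\|^2\le\E\dist(\hat V,[0,\xi])^2+\frac{t^2r^2}2\le\Big(d+\frac\varepsilon t\Big)^2+\frac{t^2r^2}2 .
\]
Since $r\le(\E\|\hat V\|^2)^{1/2}+\varepsilon/t$ and $\kappa\le1$, it follows that
\[
\sqrt\kappa\,r\le d+\frac{2\varepsilon}t+\frac{tr}{\sqrt2}.
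\]
Choose $t=\sqrt{\kappa/2}$. The last term is then half of the left side, so $r\le2d/\sqrt\kappa+4\sqrt2\,\varepsilon/\kappa$. Let $\varepsilon^2\downarrow\M_1(K)$.
\end{proof}

We prove Theorem~\ref{thm:rule} next, because Theorem~\ref{thm:main} follows from it.

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Rescale so that $\sigma=1$. Write
\[
\M=\M_1(K),\quad z=z_{K'},\quad V=z-x,\quad D=\dist(z,[p,y]),\quad\delta=\|p-x\|.
\]
Then $\E\delta^2\le2\M$.

1) Since $x\in K'$, strong convexity gives $\Phi(z)+\|V\|^2\le\Phi(x)\le\|\xi\|^2+(\Lambda-1)\delta^2$. Expanding $\Phi(z)$, we obtain
\begin{equation}\label{basic}
\|V\|^2+(\Lambda-1)D^2\le2\langle\xi,V\rangle-\|V\|^2+(\Lambda-1)\delta^2 .
\end{equation}
The right side is at most $\|\xi\|^2+(\Lambda-1)\delta^2$, so $r^2=\E\|V\|^2$ is finite.

2) Apply Lemma~\ref{lem:decouple} to $K$ with $t=1/3$ and $F(v,\xi)=t\langle\xi,v\rangle-t^2\|v\|^2/2$. Since $\E\|\hat V\|^2\le2r^2+18\varepsilon^2$, we get
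\[
\E\langle\xi,\hat V\rangle\le\tfrac16\big(r^2+\E\|\hat V\|^2\big)\le\tfrac12r^2+3\varepsilon^2 .
\]
By Cauchy--Schwarz, $\E\langle\xi,V-\hat V\rangle\le3\varepsilon\sqrt n$. Letting $\varepsilon^2\downarrow\M$ and using $\M\le n$ gives
\[
\E\big[2\langle\xi,V\rangle-\|V\|^2\big]\le12\sqrt{n\M}.
\]
Together with \eqref{basic}, this yields
\begin{equation}\label{both}
r^2+(\Lambda-1)\,\E D^2\le12\sqrt{n\M}+2(\Lambda-1)\M .
\end{equation}

3) If $\Lambda\le2$, then \eqref{both} already proves the claim. If $\Lambda>2$, it gives $\E D^2\le2\M+24\sqrt{n\M}/\Lambda$. A point of $[p,y]$ has coordinates $\theta_ip_i+(1-\theta_i)y_i$ with $\theta_i\in[0,1]$. Replacing $p$ by $x$ moves it into $[x,y]$, and by a distance of at most $\delta$. Hence $\dist(z,[x,y])\le D+\delta$. Since $z\in K$, Lemma~\ref{lem:box} with $q=1/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
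Since $\M_\sigma(K)>0$, a pilot as in Theorem~\ref{thm:rule} exists. By Lemma~\ref{lem:realize} and \eqref{cont}, for each $y$ there is a rational $\lambda>0$ with
\[
\|f_R(y,\lambda\,\omega(z_K))-z_K\|^2\le\M_\sigma(K).
\]
Let $\lambda(y)$ be the first such number in a fixed enumeration, and put $h(y)=\lambda(y)\,\omega(z_K)$. This weight function has dynamic range at most $\Lambda$. Theorem~\ref{thm:rule} with $K'=K$ gives \eqref{mainbound}. The lower bound in the theorem holds because $f_R^h$ is an estimator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Define
\[
\Delta(u,y)=\inf_{w\in(0,\infty)^n}\|f_R(y,w)-u\| .
\]
This function is $1$-Lipschitz in $u$. By \eqref{cont}, the infimum may be restricted to rational $w$. Put $\eta=\sqrt{\gamma/10}$, and let $h(y)$ be the first rational $w$ with $\|f_R(y,w)-m(y)\|<\Delta(m(y),y)+\eta$. With $\delta=\|m(y)-x\|$ we get
\[
\|f_R^h(y)-x\|^2\le\big(2\delta+\Delta(x,y)+\eta\big)^2\le5\delta^2+10\,\Delta(x,y)^2+\gamma .
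\]

It remains to bound $\Delta(x,y)$. For this purpose we may use weights that depend on $x$. For $k\ge1$, let $Z(y)$ be the solution of \eqref{program} with $K=K_x$, $p=x$ and $\Lambda=1+k\|y-x\|^2$. The inequality $\Phi(Z(y))\le\Phi(x)=\|y-x\|^2$ gives $\dist(Z(y),[x,y])^2\le1/k$. This also holds when $y=x$, since then $Z(y)=x$. By Lemma~\ref{lem:realize}, $Z(y)$ is a limit of points $f_R(y,w)$, so $\Delta(x,y)\le\|Z(y)-x\|$. Applying Lemma~\ref{lem:box} and letting $k\to\infty$ gives $\E\Delta(x,y)^2\le Cq^{-2}\M_\tau(K_x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Take $\sigma=1$. By Theorem~\ref{thm:oracle} with $\gamma=1$, it suffices to find one pilot with risk at most $C(\M_1(K_x)+1)$ at every $x\in\dom R$. We use a standard model selection argument, as in \cite{BM01}.

For $j=1,\dots,n$ let $L_j=\{x\in\dom R:\M_1(K_x)\le j\}$, and discard the empty sets. Each $L_j$ is the union of an increasing sequence of sets $K_{x_k}$ with $x_k\in L_j$. By \eqref{scaling}, for each $k$ there is an estimator with risk at most $3j$ on $K_{x_k}$ at noise level $\sqrt2$. These estimators are bounded in $L^2(N(x_1,2I))$. By weak compactness and Mazur's lemma, some sequence of convex combinations of their tails converges Lebesgue almost everywhere. By Jensen's inequality and Fatou's lemma, the limit $m_j$ has risk at most $3j$ on all of $L_j$.

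Let $g'$ be an independent standard Gaussian vector. Then $y'=y+g'$ and $y''=y-g'$ are independent with law $N(x,2I)$. Let $J$ be the first minimizer of $\|y''-m_j(y')\|^2+j$. Put $d_j=\|m_j(y')-x\|$. Then
\[
\|y''-m_j(y')\|^2-\|y''-x\|^2=d_j^2-2\sqrt2\,\zeta_jd_j ,
\]
where $\zeta_j$ is standard normal or zero given $y'$. Using $|2\sqrt2\,\zeta d|\le d^2/2+4\zeta^2$, we get for every $j$
\[
\tfrac12d_J^2\le\tfrac32d_j^2+4\zeta_j^2+j+\sum_k(4\zeta_k^2-k)_+ .
\]
The last sum has expectation at most $\frac12\E(4g_1^2)^2=24$. So $\E d_J^2\le11j+56$ whenever $x\in L_j$. Take $j=\max\{1,\lceil\M_1(K_x)\rceil\}$. Averaging $m_J(y')$ over $g'$ gives a nonrandomized pilot with the same bound.

(ii) Let $\M'$ be the minimax risk of $K$ under the given noise. An observer of $x+\sigma g$ can simulate the kernel and average over it, so $0<\M_\sigma(K)\le\M'$. By \eqref{scaling}, $\M_1(K_x)\le\M_1(K)\le\sigma^{-2}\M'$ for $x\in K$. Apply Theorem~\ref{thm:oracle} with $\gamma=\M'$ and a pilot of risk at most $2\M'$ on $K$.

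(iii) Let $\psi(y)$ be the supremum over $x\in K$ of the density of $N(x,\sigma^2I)$. The measure $\psi\,dy$ has finite moments of all orders. It suffices to approximate $f_R^h$ in $L^2(\psi\,dy)$, where $h$ is the weight function constructed for Theorem~\ref{thm:main}. That construction makes $f_R^h$ bounded. By \eqref{cont}, $\|f_R(y,w)\|\le B_k(1+\|y\|)$ for all $w\in[1/k,k]^n$, with a finite constant $B_k$.

Let $h_k=h$ where $h\in[1/k,k]^n$, and let $h_k=(1,\dots,1)$ elsewhere. Dominated convergence gives $f_R^{h_k}\to f_R^h$ in $L^2(\psi\,dy)$. Now fix $k$. ReLU networks approximate continuous functions uniformly on compact sets \cite{LLPS}. With Lusin's theorem, this gives networks that converge to $h_k$ almost everywhere. Clipping their outputs to $[1/k,k]$ gives ReLU networks again. Continuity of $f_R$ and dominated convergence finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
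For $p\in\cN$ let $S(p)=\{i:|y_i-p_i|\le b\}$. Put $\kappa=2\varphi(3)$, where $\varphi$ is the standard normal density. Note that $A=b^3n\le bn$.

1) Each of the following events has probability at least $1-e^{-A}$:
\begin{align}
&|\langle\xi,p-x\rangle|\le2\sqrt A\,\|p-x\|&&\text{for all }p\in\cN,\label{ev1}\\
&\#\{i:|\xi_i|\le2b\}\le4bn,\label{ev2}\\
&\tfrac12\kappa b\,\|p'-x\|^2\le\|(p'-x)_{S(p)}\|^2+12A&&\text{for all }p,p'\in\cN.\label{ev3}
\end{align}
For \eqref{ev1}, use $\PP(|g_1|>t)\le e^{-t^2/2}$ and a union bound.

For \eqref{ev2}, we have $\PP(|\xi_i|\le2b)\le1.6\,b$. So the exponential of the count has mean at most $\exp(1.6(e-1)bn)\le e^{3bn}$, and Markov's inequality applies.

For \eqref{ev3}, fix $p,p'$ and put $\alpha_i=(p_i'-x_i)^2/4\in[0,1]$. The events $\{i\in S(p)\}$ are independent. Each has probability at least $\kappa b$, because $|p_i-x_i|\le2$ and $b\le1$. Since $1-e^{-\alpha}\ge\alpha/2$ on $[0,1]$,
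\[
\E\exp\Big(\frac{\kappa b}2\sum_i\alpha_i-\sum_{i\in S(p)}\alpha_i\Big)\le1 .
\]
The exponent therefore exceeds $3A$ with probability at most $e^{-3A}$. There are at most $e^{2A}$ pairs.

2) Assume that all three events hold, and write $m=m(y)$ and $S=S(m)$. Choose $p_0\in\cN$ with $\|p_0-x\|\le\sqrt A$. From $\|y-m\|\le\|y-p_0\|$ and \eqref{ev1} we get
\[
\|m-x\|^2-4\sqrt A\,\|m-x\|\le5A,\qquad\text{so}\qquad\|m-x\|\le5\sqrt A .
\]
If $i\in S$ and $|\xi_i|>2b$, then $|m_i-x_i|\ge|\xi_i|-b\ge|\xi_i|/2$. With \eqref{ev2}, this gives
\[
\|\xi_S\|^2\le(2b)^2\cdot4bn+4\|m-x\|^2\le116A .
\]
Also $\|\xi\|\le\|y\|+\sqrt n$. Hence $\|\xi\|_{h(y)}^2\le2$.

3) Let $R'$ and $z$ be as in the theorem. Comparing $z$ with $x$ gives $\frac12\|y-z\|_{h(y)}^2+R'(z)\le2$. Therefore $z\in K$ and $\|(y-z)_S\|^2\le464A$. Choose $p'\in\cN$ with $\|p'-z\|\le\sqrt A$. By the triangle inequality, $\|(p'-x)_S\|^2\le CA$. By \eqref{ev3} with $p=m$, we get $\|p'-x\|^2\le CA/b$. Since $A\le A/b=n^{1/3}A^{2/3}$, this proves \eqref{twothirds}.

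4) Finally, let $K$ be convex with $\M_1(K)\le\mm$, and put $r_0=\sqrt{8\mm}$. We use the standard local packing argument \cite{YB,Ney}. Suppose that $N\ge2$ points of $K$ are $r_0$-separated and lie within $2r_0$ of some $x_0\in K$. Fano's inequality \cite[Lemma~2.1]{Ney} gives
\[
\mm\ge\frac{r_0^2}4\Big(1-\frac{2r_0^2+\log2}{\log N}\Big),\qquad\text{so}\qquad\log N\le34\,\mm .
\]
By shrinking towards $x_0$, the same bound on $N$ holds with any $r\ge r_0$ in place of $r_0$. So the part of $K$ within $2r$ of $x_0$ is covered by at most $e^{34\mm}$ balls of radius $r$ centered in $K$. Start from the radius $2^Lr_0\ge2\sqrt n$, where $L=\lceil\frac12\log_2(n/\mm)\rceil$, and halve it $L$ times. This covers $K$ by at most $e^{34\mm L}$ balls of radius $r_0$. The value $A=n$ is always admissible, with $\cN=\{0\}$. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
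Here $y=\xi$. We first record an optimality condition. Let $z=f_{\cC(a)}(\xi,w)$, and write $z=t(a+u')$ with $t\in[0,1]$ and $u'\in U$. If $t<1$, then $z+\eta(a+u)\in\cC(a)$ for all $u\in U$ and $0<\eta\le1-t$, because $U$ is convex. Hence
\begin{equation}\label{foc}
t<1\quad\Longrightarrow\quad\langle\xi-z,\,a+u\rangle_w\le0\quad\text{for all }u\in U.
\end{equation}

(i) Take $a=(s,\dots,s)$ with $s^2=\rho/\sqrt n\le2^{-11}$. Let $H=\max_{u\in U}\sum_iw_iu_i$, attained at some $u^*\ge0$. Since $(s^2,\dots,s^2)\in U$, we have $\|a\|_w^2\le H$. For $u\in U$ we have $\|u\|_w^2\le\frac12\sum_iw_i|u_i|\le H/2$. So $\|a+u\|_w^2\le3H$ for all $u\in U$.

If $t<1$, apply \eqref{foc} with $u=\sign(\xi)\odot u^*$. By Cauchy--Schwarz,
\[
s\sum_iw_i\xi_i+Q\le3tH,\qquad\text{where }Q=\sum_iw_iu_i^*|\xi_i| .
\]
We have $\E Q=\sqrt{2/\pi}\,H$ and $\E Q^2\le H^2$. The Paley--Zygmund inequality gives $\PP(Q\ge H/\sqrt{2\pi})\ge1/(2\pi)$. By the symmetry $\xi\mapsto-\xi$, this event and $\sum_iw_i\xi_i\ge0$ hold together with probability at least $1/(4\pi)$. When they do, $t\ge1/8$, and
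\[
\|z\|\ge\frac{s\sqrt n-\rho}8\ge\frac{s\sqrt n}{16}.
\]
Since $ns^2=\sqrt{n\mm}$, the claim follows.

(ii) Let $k=\lfloor\sqrt{n\mm}/(64\Lambda)\rfloor$. The bounds on $\Lambda$ give $16\mm\le k\le n$ and $k\ge\sqrt{n\mm}/(128\Lambda)$. Let $a$ equal $1/2$ on the first $k$ pixels and $0$ elsewhere. We have $\E(|\xi_1|-1)_+>0.16$ and $n\ge2^{22}$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
\[
\sum_{i\le n}(|\xi_i|-1)_+\ge\frac n8\qquad\text{and}\qquad\sum_{i\le k}(|\xi_i|+1)\le8k .
\]
Assume that this event holds, and normalize $w$ to lie in $[1,\Lambda]^n$. Suppose that $t<1$. Apply \eqref{foc} with $u=\rho n^{-1/2}\sign(\xi-z)\in U$. Since $\|z\|_\infty\le1$, we get
\[
\frac{\rho\sqrt n}8\le\frac\rho{\sqrt n}\sum_{i\le n}|\xi_i-z_i|\le\frac\Lambda2\sum_{i\le k}|\xi_i-z_i|\le4\Lambda k\le\frac{\rho\sqrt n}{16},
\]
a contradiction. So $t=1$, and $\|z\|\ge\sqrt k/2-\rho\ge\sqrt k/4$.

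(iii) Take $a=(s,\dots,s)$ with $ns^3=\rho^2/256$. Then $s\le2^{-10}$ and $s\sqrt n\ge2\rho$. Define $\chi(r)=\min\{s,\,s^2/|r|\}$, with $\chi(0)=s$. This function is $1$-Lipschitz. It also satisfies $\chi(r-\beta)\le2\chi(r)$ for $|\beta|\le s$, as one sees by treating $|r|\le2s$ and $|r|>2s$ separately. Since $\int\chi^2=4s^3$, we have $\E\chi(\xi_i)^2\le1.6\,s^3$. So with probability at least $1/2$,
\begin{equation}\label{chi}
\Big(\sum_i\chi(\xi_i)^2\Big)^{1/2}\le2\sqrt{ns^3}=\frac\rho8 .
\end{equation}

Assume \eqref{chi}. Let $w$ be arbitrary, and let $z$ minimize $\|\xi-\cdot\|_w$ over $\cC(a)\cup\cC(-a)$. Write $z=ta+|t|u$ with $|t|\le1$ and $u\in U$. Suppose that $|t|\le1/8$. We construct two feasible points whose average loss is smaller than that of $z$.

Put $r=\xi-z$ and $G=\{i:|r_i|\ge s\}$. Define
\[
v^\pm=z\pm\frac a2+d^\pm,\qquad
d_i^\pm=\begin{cases}s^2/(2r_i),&i\in G,\\ \mp s/2,&i\notin G.\end{cases}
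\]
Then $|d_i^\pm|=\chi(r_i)/2\le\chi(\xi_i)+|u_i|/16$. By \eqref{chi}, $\|d^\pm\|\le3\rho/16$. Also $\|d^\pm\|_\infty\le s/2$, so $d^\pm\in\frac14U$. Therefore
\[
v^\pm\in\big(t\pm\tfrac12\big)a+\tfrac38U\subset\cC(\pm a),
\]
because $\pm(t\pm\frac12)\in[\frac38,\frac58]$. The set $G$ is nonempty, since otherwise $\|d^\pm\|=s\sqrt n/2\ge\rho$.

Outside $G$ we have $v_i^\pm=z_i$. For $i\in G$,
\[
\frac12\sum_\pm(\xi_i-v_i^\pm)^2=\Big(r_i-\frac{s^2}{2r_i}\Big)^2+\frac{s^2}4\le r_i^2-\frac{s^2}2 .
\]
All weights are positive, so one of $v^+,v^-$ has strictly smaller weighted loss than $z$. This is a contradiction. Hence $|t|>1/8$, and
\[
\|z\|^2\ge\frac{(s\sqrt n-\rho)^2}{64}\ge\frac{ns^2}{256}\ge c\,n^{1/3}\mm^{2/3}.
\]
The last assertion follows because one of the two points $f_{\cC(\pm a)}(y,w)$ is a minimizer over the union.
\end{proof}

\end{document}
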